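\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{Th}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\Hb}{\mathbb H_d(\vec\beta,L)}
\newcommand{\np}[1]{\|#1\|_{(\nu)}}
\newcommand{\nm}[1]{\|#1\|_{(-\nu)}}
\newcommand{\nM}[1]{\|#1\|_{\mathcal M}}
\newcommand{\nc}[1]{\|#1\|_{\square}}
\DeclareMathOperator{\med}{med}

\begin{document}
\title{Multivariate regression with errors in variables:\\ adaptation to the design and faster rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regression function of $d$ variables is estimated from covariates contaminated by ordinary smooth noise of order $\nu$. Chichignoud, Hoang, Pham Ngoc and Rivoirard obtained the adaptive pointwise rate $(\log n/n)^{\bar\beta/(2\bar\beta+2\nu+1)}$ on anisotropic H\"older classes. We show that this rate can be beaten at some designs, without knowing the design. If $\bar\beta>\nu+1+1/(4\nu)$, one estimator attains, for every design density bounded above and below, the minimax rate of that particular design, up to the logarithmic price of adaptation. We compute this rate at a cusp of the density, where it can be faster by a power of $n$. The analogous statement can fail for every estimator when $\bar\beta<(1-1/d)\nu$. The first stage of the procedure satisfies a sup-norm oracle inequality, which extends the earlier rate to all smoothness vectors and to designs without any regularity.
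\end{abstract}

\noindent\textbf{Keywords.} Anisotropic regression. Deconvolution. Modulus of continuity. Oracle inequality.\\
\textbf{Primary subjects.} 62G08

\section{Introduction}

This paper deals with a regression function of several variables whose arguments are seen only through noise. The data are i.i.d.\ pairs $(W_1,Y_1),\dots,(W_n,Y_n)$ with
\[
Y_i=m(X_i)+\varepsilon_i\in\R,\qquad W_i=X_i+\delta_i\in\R^d .
\]
The hidden covariates $X_i$ have an unknown density $f$, called the design. The error $\delta_i$ is independent of $(X_i,Y_i)$ and has a known density $g$, whose Fourier transform decays like a power $-\nu$ of each coordinate. The target is $m(x)$ for $x\in[0,1]^d$.

The model describes studies in which an exposure can only be measured inaccurately; see \cite{Meister}. The univariate minimax rates are due to \cite{FT}, and \cite{FM} treated multivariate kernel estimators. \cite{CT} built an adaptive ratio estimator, and \cite{DFC} introduced local polynomials based on deconvolved moments. \cite{JMC} report error-free rates for splines under a nondegeneracy condition on their estimating equations, which we do not impose. The closest work is \cite{CHPR}. They estimate $mf$ by wavelets, select the resolution as in \cite{GL}, and divide by the density estimator of \cite{CL}. For Gaussian $\varepsilon_i$ and smoothness $\vec\beta\in(0,1]^d$, their Theorem 3 gives the pointwise rate
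\begin{equation}\label{old}
\phi_n(\vec\beta)=\Big(\frac{\log n}{n}\Big)^{e(\vec\beta)},\qquad
e(\vec\beta)=\frac{\bar\beta}{2\bar\beta+2\nu+1},\qquad \frac1{\bar\beta}=\sum_{l=1}^d\frac1{\beta_l}.
\end{equation}
The proof uses this smoothness for both $mf$ and $f$.

Our aim is to replace \eqref{old} by the best rate for the design that generated the data. The two can differ when $d\ge2$. Product noise damps a frequency $t$ by $|t|^{-\nu}$ along an axis, but by $|t|^{-d\nu}$ along a diagonal. If $f$ is smooth, a perturbation of $m$ can be hidden in the diagonal frequencies of $mf$. A singularity of $f$ at $x$ prevents this, because it leaves a trace proportional to $m(x)$ near the axes.

The main result, Theorem~\ref{main}, says that for sufficiently smooth $m$ one estimator exploits every such feature of an unknown design. Theorem~\ref{lower} is the matching lower bound, valid for each design separately and for estimators that know it. At a cusp $|z-x|^\alpha$ of $f$, and for isotropic smoothness $\beta$, the exact exponent is
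\[
\max\Big\{\frac{\beta}{2\beta+d(2\nu+1)},\ \frac{\beta-\alpha-d+1}{2\beta+2\nu+1}\Big\}
\]
(Theorem~\ref{cusp}). The first term is the exponent in \eqref{old}. In the second, the ill-posedness is paid once instead of $d$ times. Theorem~\ref{need} shows that a smoothness condition is needed in Theorem~\ref{main}. On the way we prove an oracle inequality for $m$ itself. It yields \eqref{old} in sup-norm, for arbitrary $\vec\beta$, with no smoothness of $f$ and only two moments of $\varepsilon_i$ (Theorems~\ref{oracle} and~\ref{rate}).

Several tools are borrowed. The description of pointwise risk by a modulus of continuity, and the duality with linear estimators, come from \cite{DL} and \cite{Donoho}, where the operator is known. Here it contains the unknown $f$. Combining minimax linear weights with a pilot estimator is the idea of \cite{HW}, who treat regular functionals with observed covariates. We also use multiscale fitting in the spirit of \cite{Nem}, medians of means \citep{NY}, and the intersection of intervals of \cite{GN}. The argument for the logarithmic price is that of \cite{Lepski} and \cite{BL}.

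Section~\ref{sproc} constructs the estimators and Section~\ref{srates} states the results. Section~\ref{snum} evaluates some exponents. All proofs are in Section~\ref{sproofs}.

\paragraph{Notation}
We put $\kappa=2\nu+1$, $S_j=j_1+\dots+j_d$ for $j\in\mathbb N^d$, and $\nc{u}=\sup_{[0,1]^d}|u|$. The Fourier transform is $\F u(t)=\int e^{-it\cdot z}u(z)\,dz$. Let
\[
\Pi(t)=\prod_{l=1}^d(1+|t_l|),\qquad \|u\|_{(a)}^2=(2\pi)^{-d}\int|\F u|^2\,\Pi^{2a},
\]
and let $\mathcal H^a$ be the corresponding Hilbert space. The spaces $\mathcal H^\nu$ and $\mathcal H^{-\nu}$ are dual for the pairing $\int uv$. We write $\nM{u}$ for the norm of multiplication by $u$ on either of them. It is finite for $u\in C_c^\infty$.

\section{The estimation procedure}\label{sproc}

The procedure has two stages. The first fits a regression function and a design jointly, and gives $\tilde m$. The second corrects $\tilde m$ at the point $x$, and gives $\hat m(x)$. Throughout, $q\ge1$ is the exponent of the loss, $M$ is a known bound on $|m|$, and $s^2$ is a known bound on the conditional variance of $\varepsilon_i$.

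\subsection{Approximation spaces and estimated moments}

For $\psi\in\mathcal H^\nu$ define $\D\psi$ by $\F(\D\psi)(t)=\F\psi(t)/\F g(-t)$. Under assumption (A3) below, $\|\D\psi\|_2\le C\np{\psi}$ and $\E\,\D\psi(z+\delta_1)=\psi(z)$ for almost every $z$. Hence
\begin{equation}\label{unb}
\E[\D\psi(W_1)]=\int\psi f,\qquad \E[Y_1\D\psi(W_1)]=\int\psi mf .
\end{equation}
Form $b_n=\lceil8(q+2)\log n\rceil$ disjoint blocks of $\lfloor n/b_n\rfloor$ observations. For a function $F(y,w)$, let $\med[F]$ be a median of its block averages, and put
\[
\tau_n=2\lfloor n/b_n\rfloor^{-1/2}\asymp\sqrt{\log n/n}.
\]

Fix an integer $r>\nu$. For $j\in\mathbb N^d$ we use two tensor product spline spaces, with knots $2^{-j_l}\mathbb Z$ in direction $l$.
\begin{itemize}
\item The factors of $V_j$ are the $C^{r-1}$ splines of degree at most $r$ on $[0,1]$.
\item The factors of $U_j$ are the $C^{r-1}$ splines of degree at most $4r$ on $\R$ that vanish outside $[0,1]$.
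\end{itemize}
Let $(\varphi_{jk})_k$ be the tensor B-spline basis of $U_j$, normalized by $\|\varphi_{jk}\|_1=1$. For $j\in J=\{j:2^{S_j}\le n/\log^2n\}$ set
\[
\hat f_{jk}=\med[\D\varphi_{jk}(w)],\qquad \hat p_{jk}=\med[y\,\D\varphi_{jk}(w)] .
\]

\subsection{Selection rule for the resolution level}

Define $\Gamma(j)=\hat\sigma\tau_n2^{\kappa S_j/2}$, where
\[
\hat\sigma^2=(1+M^2+s^2)\Big(1+\max_{j\in J,\,k}\ \frac{2^{-\kappa S_j}}{n}\sum_{i=1}^n\D\varphi_{jk}(W_i)^2\Big).
\]
A candidate is a triple $(j,\mu,\Phi)$, where $j\in J$, $\mu\in V_j$, $\nc{\mu}\le2M$, and $\Phi$ is a nonnegative measure on $[0,1]^d$ of mass at most one. Its score is
\[
\hat R(j,\mu,\Phi)=\Gamma(j)+\max_{j'\in J,\,k}\Big\{\Big|\hat f_{j'k}-\int\varphi_{j'k}\,d\Phi\Big|\vee\Big|\hat p_{j'k}-\int\varphi_{j'k}\mu\,d\Phi\Big|-\Gamma(j')\Big\}_+ .
\]
The score is continuous on a compact set of candidates. Let $(\hat j,\tilde m,\hat\Phi)$ be a measurable minimizer. The first-stage estimator is $\tilde m$.

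\subsection{Correction at a point}

\begin{definition}
Let $\ell_l=\lceil\beta_l\rceil-1$. The class $\Hb$ consists of the functions $u:\R^d\to[-M,M]$ such that, for each $l$, $\|\partial_l^iu\|_\infty\le L$ for $1\le i\le\ell_l$, and $\partial_l^{\ell_l}u$ changes by at most $L|y|^{\beta_l-\ell_l}$ when the $l$-th variable is shifted by $y\in[-1,1]$.
\end{definition}

These classes are convex and symmetric, and they shrink when a coordinate of $\vec\beta$ grows. Multiplication by a fixed $C_c^\infty$ function maps each class into a multiple of itself.

Fix $x\in(0,1)^d$, $L>0$, and a known bound $G$ on the density of $W_1$. One may take $G=\|g\|_\infty$ if $g$ is bounded. Let $\mathcal B\subset(0,r+1]^d$ be totally ordered for the coordinatewise order, for instance a range of isotropic vectors. Assume that it has a least element $\vec\beta^0$ with
\begin{equation}\label{thr}
\bar\beta^0>\frac{\kappa^2}{4\nu}=\nu+1+\frac1{4\nu}.
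\end{equation}
Choose $\chi\in C_c^\infty((0,1)^d)$ with values in $[0,1]$, equal to $1$ near $x$. Choose a real Schwartz function $\mathcal K$ on $\R$ such that $\F\mathcal K$ equals $1$ near $0$ and is supported in $[-1,1]$. For $N\ge1$, let $K_N$ be convolution with $\prod_lN_l\mathcal K(N_lz_l)$, where $N_l=N^{\bar\beta^0/\beta^0_l}$.

We split the data into two halves. This only affects constants, so we write as if each half had size $n$. From the first half we compute $\tilde m$, the smoothed pilot
\[
m^\circ=K_N(\chi\tilde m),\qquad N=\tau_n^{-2/(2\bar\beta^0+\kappa)},
\]
the design estimator $\check f$ given by
\[
\F\check f(t)=\frac{\mathbf 1\{\Pi(t)\le n^{1/\kappa}\}}{n\,\F g(t)}\sum_{p=1}^ne^{-it\cdot W_p},
\]
and the estimated modulus
\[
\hat\omega(\vec\beta)=\sup\{u(x):u\in\Hb,\ \nm{\chi u\check f}\le\tau_n\}.
\]
For $1\le k\le\lceil\log_2n\rceil$, let $\mathcal C_k$ be the union of $\{0\}$ and of the classes $\Hb$ with $\vec\beta\in\mathcal B$ and $\hat\omega(\vec\beta)\le2^{-k}$. It is convex and symmetric because the classes are nested. Let $\psi_k\in\mathcal H^\nu$ be the solution of least norm of
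\begin{equation}\label{wts}
\sup_{u\in\mathcal C_k}\Big|u(x)-\int\psi\chi u\check f\Big|+\tau_n\np{\psi}\le2^{-k}.
\end{equation}
The solutions form a closed convex set, which is nonempty by Lemma~\ref{dual}. Taking medians on the second half, put
\begin{align*}
\hat m_k&=\med\big[y\,\D(\chi\psi_k)(w)-\D(m^\circ\psi_k)(w)\big]+\int\psi_km^\circ\check f,\\
\Gamma_k&=2^{-k}+\tau_n\sqrt G\,\big\{(M+s)\|\D(\chi\psi_k)\|_2+\|\D(m^\circ\psi_k)\|_2\big\}.
\end{align*}
Let $I_k=[\hat m_k-\Gamma_k,\hat m_k+\Gamma_k]$. Let $I_0$ be the closed interval with centre $\tilde m(x)$ and radius $\phi_n(\vec\beta^0)\log n$. The final estimator $\hat m(x)$ is the midpoint of the last nonempty set among the $I_0\cap\dots\cap I_k$, $k\ge0$.

\section{Rates of convergence}\label{srates}

The standing assumptions are the following.
\begin{itemize}
\item (A1) $f\ge C_1>0$ on $[0,1]^d$ and $f\le D$ on $\R^d$.
\item (A2) $\|m\|_\infty\le M$, $\E[\varepsilon_1|X_1]=0$ and $\E[\varepsilon_1^2|X_1]\le s^2$.
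\item (A3) $|\F g|\ge c_g\Pi^{-\nu}$, with $c_g,\nu>0$.
\end{itemize}
The constants $C_1$ and $D$ are unknown, and $g$ need not be a product. The lower bounds require a converse to (A3).
\begin{itemize}
\item (A4) For each compact $E\subset(0,1)^d$ there is $C$ such that, for all bounded $v$ supported in $E$, and with $0/0=0$,
\[
\int\frac{(g*v)^2}{g*\mathbf 1_{[0,1]^d}}\le C\nm{v}^2 .
\]
\end{itemize}
Products of Laplace densities ($\nu=2$) and products of Gamma densities of shape $\nu$ satisfy (A3) and (A4); see Lemma~\ref{noise}. All statements are for $n$ large enough.

\subsection{Oracle inequality and rates of convergence for $\tilde m$}

\begin{Th}\label{oracle}
Let $B(j)=\min_{a\in V_j}\nc{m-a}$. Then
\[
\big(\E\nc{\tilde m-m}^q\big)^{1/q}\le R_1\min_{j\in J}\Big\{B(j)+\sqrt{\frac{2^{\kappa S_j}\log n}{n}}\Big\},
\]
where $R_1$ depends only on $d,r,q,\nu,c_g,C_1,D,M,s$.
\end{Th}

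The bias term does not involve $f$. The usual comparison of two anisotropic levels relies on commuting projections, and projections in $L^2(f)$ need not commute. Proposition~\ref{stab} takes the place of that comparison.

\begin{Th}\label{rate}
For every $\vec\beta\in(0,r+1]^d$ and $L>0$,
\[
\sup_{m\in\Hb}\big(\E\nc{\tilde m-m}^q\big)^{1/q}\le R_2L^{\kappa/(2\bar\beta+\kappa)}\phi_n(\vec\beta),
\]
where $R_2$ depends only on $\vec\beta$ and the quantities listed in Theorem~\ref{oracle}.
\end{Th}

\subsection{Rates of convergence for $\hat m(x)$ at a given design}

The difficulty of the design $f$ at $x$ is measured by
\[
\omega_f(\vec\beta,\tau)=\sup\{u(x):u\in\Hb,\ \nm{uf}\le\tau\}.
\]
Scaling, constant functions $u$, and Proposition~\ref{univ} give, for $\tau\le1\le a$,
\begin{equation}\label{basic}
\omega_f(\vec\beta,a\tau)\le a\,\omega_f(\vec\beta,\tau),\qquad c\tau\le\omega_f(\vec\beta,\tau)\le C\tau^{2e(\vec\beta)}.
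\end{equation}
So the rate in the next theorem is never slower than \eqref{old}.

\begin{Th}\label{main}
For every $\vec\beta\in\mathcal B$ and every design satisfying (A1),
\[
\sup_{m\in\Hb}\big(\E|\hat m(x)-m(x)|^q\big)^{1/q}\le R_3\,\omega_f\Big(\vec\beta,\sqrt{\frac{\log n}{n}}\Big).
\]
The constant $R_3$ and the required size of $n$ depend on $f$ only through $C_1$ and $D$. Moreover, $\hat m(x)$ satisfies the pointwise version of Theorem~\ref{rate} for every radius and every $\vec\beta\in(0,r+1]^d$ with $\bar\beta<\bar\beta^0$. This includes all $\vec\beta\in(0,1]^d$.
\end{Th}

\begin{Remark}\label{known}
If $f$ is known, take $\check f=f$, $m^\circ=0$ and $I_0=[-M,M]$. The same proof gives the displayed bound without condition \eqref{thr}.
\end{Remark}

\begin{Th}\label{lower}
Assume (A4) and fix a design satisfying (A1). Let $\bar\beta\ge\nu+1/2$, and let $\varepsilon_i\sim\mathcal N(0,s^2)$ be independent of $X_i$, with $s>0$. Let $T$ be any estimator, possibly depending on $f$, and let $\mathcal R(T)=\sup_{m\in\Hb}(\E|T-m(x)|^q)^{1/q}$.
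\begin{enumerate}
\item[(i)] $\mathcal R(T)\ge c\,\omega_f(\vec\beta,n^{-1/2})$.
\item[(ii)] Let $\eta>0$ and $\omega_n=\omega_f(\vec\beta,\sqrt{\log n/n})$. If $\E|T|^q\le n^{-\eta}\omega_n^q$ when $m=0$, then $\mathcal R(T)\ge c_\eta\omega_n$.
\end{enumerate}
In the model with responses in $\{-s,s\}$, which also satisfies (A2), both conclusions hold for every $\vec\beta$.
\end{Th}

We now compute the modulus. Say that $f$ has a \emph{cusp of order $\alpha$} at $x$ if $\alpha>0$ is not an even integer and, near $x$,
\[
f(z)=f_0(z)+f_1(z)|z-x|^\alpha,\qquad f_0,f_1\in C_c^\infty(\R^d),\quad f_1(x)\ne0 .
\]
Here $|\cdot|$ is the Euclidean norm. The density proportional to $e^{-|z-x|}$ is an example with $\alpha=1$. For $\vec\beta=(\beta,\dots,\beta)$ put
\[
e_0=e(\vec\beta)=\frac{\beta}{2\beta+d\kappa},\qquad e_1=\frac{\beta-\alpha-d+1}{2\beta+\kappa}.
\]

\begin{Th}\label{cusp}
The following hold as $\tau\to0$.
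\begin{enumerate}
\item[(i)] If $f$ agrees near $x$ with a multiple of an element of $\Hb$, then $\omega_f(\vec\beta,\tau)\asymp\tau^{2e(\vec\beta)}$.
\item[(ii)] If $f$ has a cusp of order $\alpha$ at $x$ and $\vec\beta=(\beta,\dots,\beta)$ with $\beta\notin\mathbb N$, then $\omega_f(\vec\beta,\tau)\asymp\tau^{2(e_0\vee e_1)}$.
\end{enumerate}
\end{Th}

In case (ii), with $\vec\beta\in\mathcal B$, the estimator $\hat m(x)$ therefore converges at the rate $(\log n/n)^{e_0\vee e_1}$, although it is not told that there is a cusp. This beats \eqref{old} by a power of $n$ exactly when
\[
\beta\,\{(d-1)(2\nu-1)-2\alpha\}>d\kappa(\alpha+d-1).
\]

\begin{Remark}
The zero function lies in every class. In both cases of Theorem~\ref{cusp}, Theorem~\ref{lower}(ii) thus shows that the logarithm is necessary for any estimator that also attains a polynomially faster rate on a smoother class. Within the scope of Theorem~\ref{lower}, this confirms for $m$ the multivariate conjecture in Remark 1 of \cite{CHPR}.
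\end{Remark}

Finally, condition \eqref{thr} cannot simply be dropped.

\begin{Th}\label{need}
Assume (A4) and the setting of Theorem~\ref{cusp}(ii), with $e_1>e_0$ and $\bar\beta<(1-1/d)\nu$. There are $\eta>0$ and designs $f_n$, satisfying (A1) with constants $C_1/2$ and $2D$, such that $\omega_{f_n}(\vec\beta,n^{-1/2})\le Cn^{-e_1}$, while for responses in $\{-s,s\}$
\[
\inf_T\ \max_{f'\in\{f,f_n\}}\ \sup_{m\in\Hb}\E_{f',m}|T-m(x)|\ge c\,n^{-e_1+\eta}.
\]
\end{Th}

By Remark~\ref{known}, either design allows the risk $n^{-e_1}\sqrt{\log n}$ when it is known. Not knowing the design therefore costs a power of $n$ here.

Two questions are left open. One is the range $(1-1/d)\nu\le\bar\beta\le\nu+1+1/(4\nu)$. The other is whether $\omega_f$ can be attained simultaneously on classes that are not nested: Theorem~\ref{rate} adapts to all anisotropies and radii, but Theorem~\ref{main} attains $\omega_f$ only along $\mathcal B$, for a given $L$.

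\section{Numerical illustration}\label{snum}

The table evaluates the two exponents at a cusp. Every row satisfies \eqref{thr}.
\begin{center}
\begin{tabular}{cccc|cc}
$d$&$\nu$&$\alpha$&$\beta$&exponent in \eqref{old}&exponent of $\hat m(x)$\\\hline
2&2&1/2&10.5&0.339&0.346\\
5&2&1&16.5&0.284&0.303\\
3&6&1&21.5&0.262&0.330\\
10&6&1&70.5&0.260&0.393
\end{tabular}
\end{center}
The values $d=2$, $\nu=6$, $\alpha=1/2$, $\beta=9/2$ satisfy the hypotheses of Theorem~\ref{need}. These are asymptotic exponents. We report no simulations and make no claim about the computational cost of the estimators.

\section{Proofs}\label{sproofs}

The letters $c,C$ denote positive constants that do not depend on $n$, $\tau$, the resolution level or $m$.

\subsection{Proofs of theorems}

\subsubsection{Proof of Theorem \ref{oracle}}

Work on the event of Proposition~\ref{conc}. Fix $j\in J$ and $a\in V_j$ with $\nc{m-a}=B(j)$. Since $B(j)\le M$, we have $\nc{a}\le2M$. Put $\rho=\Gamma(j)+DB(j)$.

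The candidate made of $j$, $a$ and the restriction of $f(z)dz$ to the cube has score at most $\rho$. So does the minimizer, and in particular $\Gamma(\hat j)\le\rho$. For $j'\in\{j,\hat j\}$, the estimates $\hat f_{j'k},\hat p_{j'k}$ are then within $2\rho$ of the moments of both candidates. Thus
\[
\Big|\int\varphi_{j'k}(f\,dz-d\hat\Phi)\Big|\vee\Big|\int\varphi_{j'k}(af\,dz-\tilde m\,d\hat\Phi)\Big|\le4\rho .
\]
Lemma~\ref{spl}(ii) and Proposition~\ref{stab} give $\nc{a-\tilde m}\le C\rho$. Since $\hat\sigma\le C$, on this event
\begin{equation}\label{hp}
\nc{\tilde m-m}\le C\min_{j\in J}\{B(j)+\tau_n2^{\kappa S_j/2}\}.
\end{equation}
The complement has probability at most $Cn^{-q}$, and the error never exceeds $3M$. Its contribution $C/n$ is absorbed by the right side of \eqref{hp}.\qed

\subsubsection{Proof of Theorem \ref{rate}}

Let $A=L^{\kappa/(2\bar\beta+\kappa)}\phi_n(\vec\beta)$, and let $j_l$ be the least integer with $L2^{-j_l\beta_l}\le A$. Then
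$2^{S_j}\le2^d(L^2n/\log n)^{1/(2\bar\beta+\kappa)}$. Hence $j\in J$ for large $n$, and $\tau_n2^{\kappa S_j/2}\le CA$. Lemma~\ref{spl}(iii) gives $B(j)\le CA$, and Theorem~\ref{oracle} concludes.\qed

\subsubsection{Proof of Theorem \ref{main}}

Let $m\in\Hb$ with $\vec\beta\in\mathcal B$. Condition on a first half-sample in the event of Proposition~\ref{pilot}. Then $m(x)\in I_0$. Let $k^*$ be the largest $k\le\lceil\log_2n\rceil$ with $\hat\omega(\vec\beta)\le2^{-k}$. By Proposition~\ref{pilot} and \eqref{basic}, $k^*\ge1$ and
\[
2^{-k^*}\le2\hat\omega(\vec\beta)\vee n^{-1}\le C\omega_f(\vec\beta,\tau_n).
\]
For $1\le k\le k^*$ we have $m\in\mathcal C_k$. If the median in $\hat m_k$ is replaced by the expectation, \eqref{unb} turns $\hat m_k$ into
\[
\int\psi_k\chi m\check f+\int\psi_k(\chi m-m^\circ)(f-\check f).
\]
The second integral is at most $\tau_n\np{\psi_k}$ in absolute value. By \eqref{wts}, the sum is therefore within $2^{-k}$ of $m(x)$.

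By \eqref{mom}, the median is within $\Gamma_k-2^{-k}$ of the expectation, except with probability $n^{-q-2}$. So, outside probability $n^{-q}$, $m(x)\in I_0\cap\dots\cap I_{k^*}$. In that case $\hat m(x)\in I_{k^*}$, and $|\hat m(x)-m(x)|\le2\Gamma_{k^*}$. Since $\nM{\chi}+\nM{m^\circ}\le C$, \eqref{wts} gives $\Gamma_{k^*}\le C2^{-k^*}$.

We always have $\hat m(x)\in I_0$. The error is thus bounded, and the exceptional events contribute $C/n$, which \eqref{basic} absorbs. The same inclusion proves the last assertion, because $\phi_n(\vec\beta^0)\log n=o(\phi_n(\vec\beta))$ when $\bar\beta<\bar\beta^0$. Note that \eqref{thr} implies $\bar\beta^0>2$.\qed

\subsubsection{Proof of Theorem \ref{lower}}

Consider two laws of one observation, indexed by $0$ and $1$, whose values of $m(x)$ differ by $A$. Suppose their likelihood ratio has second moment at most $1+\Delta$ under law $0$. Let $\Omega$ be the event that $T$ is at distance at least $A/2$ from the value under law $0$. Cauchy--Schwarz gives $\Pb_1(\Omega)^2\le e^{n\Delta}\Pb_0(\Omega)$. According to whether $\Pb_1(\Omega)\le1/2$ or not,
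\begin{equation}\label{two}
\E_1|T-m(x)|^q\ge\tfrac12(A/2)^q\quad\text{or}\quad\E_0|T-m(x)|^q\ge\tfrac14e^{-n\Delta}(A/2)^q .
\end{equation}

Take $u\in\Hb$ with $\nm{uf}\le\tau$ and $u(x)\ge\omega_f(\vec\beta,\tau)/2$. For small $a>0$, the function $v=a\chi u$ lies in $\Hb$. We compare $m=0$ (law $0$) with $m=v$ (law $1$). By (A1) and (A4),
\[
\E\big[\E[v(X_1)|W_1]^2\big]=\int\frac{(g*(vf))^2}{g*f}\le Ca^2\tau^2 .
\]
For responses in $\{-s,s\}$, the likelihood ratio is $1+s^{-2}Y_1\E[v(X_1)|W_1]$, so we may take $\Delta=Ca^2\tau^2$.

For Gaussian errors, let $X,X'$ be independent draws from the conditional law of $X_1$ given $W_1$. Integrating over $y$ shows that the second moment of the likelihood ratio is
\[
\E\exp\{v(X)v(X')/s^2\}\le1+Ca^2\tau^2+C\|v\|_\infty^4 .
\]
Proposition~\ref{univ} gives $\|v\|_\infty^4\le Ca^4\tau^{8e(\vec\beta)}$, and $e(\vec\beta)\ge1/4$ when $\bar\beta\ge\nu+1/2$. So again $\Delta=Ca^2\tau^2$.

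For (i), apply \eqref{two} with $\tau=n^{-1/2}$. For (ii), take $\tau=\sqrt{\log n/n}$ and $a$ so small that $e^{n\Delta}\le n^{\eta/2}$. The hypothesis then excludes the second alternative in \eqref{two}.\qed

\subsubsection{Proof of Theorem \ref{cusp}}

Translate so that $x=0$. For $k\in\mathbb N^d$, let $\zeta_k$ be a tensor product of $C_c^\infty$ functions whose $l$-th factor equals $y^{k_l}/k_l!$ near $0$ and has vanishing moments of orders $0,\dots,r-1$. The Fourier transform of each factor is $O(|t|^r)$ at $0$. As $r>\nu$, a change of variables gives
\begin{equation}\label{bump}
\nm{\zeta_k(z_1/h_1,\dots,z_d/h_d)}\le C\prod_lh_l^{\kappa/2}.
\end{equation}

\paragraph{Part (i).} The upper bound is in \eqref{basic}. Let $A=\tau^{2e(\vec\beta)}$, $h_l=A^{1/\beta_l}$ and $u=A\zeta_0(z_1/h_1,\dots,z_d/h_d)/f$. By the Leibniz rule, $u$ lies in a fixed multiple of $\Hb$. Moreover $u(0)\ge A/D$, and $\nm{uf}\le C\tau$ by \eqref{bump}.

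\paragraph{Part (ii), preliminaries.} Put $\gamma=\alpha+d$, and take $\chi$ supported where the cusp representation holds. We use two classical facts.

First, for $\beta\notin\mathbb N$ the isotropic class $\Hb$ contains a ball of the usual H\"older space $C^\beta(\R^d)$ and is contained in another \citep{Nik}.

Second, away from the origin the Fourier transform of $|z|^\alpha$ is $c_\alpha|t|^{-\gamma}$, with $c_\alpha\ne0$ \citep{GS}. Convolving with the Fourier transform of a cutoff shows that $\F(\chi z^k|z|^\alpha)-c_\alpha(i\partial)^k|t|^{-\gamma}$ decays faster than every power at infinity, and that
\begin{equation}\label{decay}
|\F(\chi f)(t)|\le C\langle t\rangle^{-\gamma},\qquad\langle t\rangle=1+\max_l|t_l| .
\end{equation}

\paragraph{Upper bound.} Let $u\in\Hb$, and let $P$ be the Taylor polynomial of $uf_1$ at $0$ of degree $\lfloor\beta\rfloor$. By Lemma~\ref{flat},
\[
\chi uf=S+\chi P|z|^\alpha,\qquad\|S\|_{C^\beta}\le C,
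\]
and $S$ vanishes outside the support of $\chi$. Choose $\vartheta\in C_c^\infty((1,2))$ with $\int\vartheta(y)y^{-\gamma-p}dy=\mathbf 1\{p=0\}$ for $p=0,\dots,\lfloor\beta\rfloor$. Put $\Psi_h(z)=\F\vartheta(z_1/h)$, so that
\[
\int\Psi_hv=\int\vartheta(y)\,\F v(y/h,0,\dots,0)\,dy .
\]
All moments of $\F\vartheta$ vanish, so Taylor's formula in $z_1$ gives $\int\Psi_hS=O(h^{\beta+1})$. By homogeneity and the choice of $\vartheta$, the nonconstant monomials of $P$ contribute less than any power of $h$. Hence, uniformly in $u$,
\begin{equation}\label{trace}
\int\Psi_h\chi uf=c_\alpha f_1(0)u(0)h^\gamma+O(h^{\beta+1}).
\end{equation}
Also $\|\chi\Psi_h\|_2\le Ch^{1/2}$ and $\np{\chi\Psi_h}\le Ch^{1/2-\nu}$. For the latter, write $\chi\Psi_h$ as $\chi$ times the tensor product of $\F\vartheta(\cdot/h)$ with a fixed cutoff in the other variables.

If $\nm{uf}\le\tau$ and $h=\tau^{2/(2\beta+\kappa)}$, the left side of \eqref{trace} is $O(h^{\beta+1})$. Thus $|u(0)|\le Ch^{\beta+1-\gamma}=C\tau^{2e_1}$. Together with \eqref{basic}, this is the upper bound.

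\paragraph{Lower bound.} Let $e=e_0\vee e_1$, $A=\tau^{2e}$ and
\[
\Lambda=\{t:A\langle t\rangle^{\beta-\gamma}\le A^2\tau^{-2}\langle t\rangle^{-2\gamma}\Pi(t)^{-2\nu}\}.
\]
Define real functions $w,v$ by $\F w=\mathbf 1_\Lambda\F(\chi f)$ and $v=A(\chi f-w)$. By \eqref{decay}, $\gamma>d$ and Lemma~\ref{integ},
\[
\int|\F w|\le C,\qquad A\int\langle t\rangle^\beta|\F w|\le C,\qquad\nm{v}\le C\tau .
\]
So $\|Aw\|_{C^\beta}\le C$. With $\ell=A^{1/\beta}$, H\"older's inequality gives $|\partial^kw(0)|\le C\ell^{-|k|}$ for $|k|<\beta$. Put
\[
v_0=A\sum_{|k|<\beta}\ell^{|k|}\partial^kw(0)\,\zeta_k(\cdot/\ell).
\]
Then $\|v_0\|_{C^\beta}\le C$, and \eqref{bump} gives $\nm{v_0}\le CA\ell^{d\kappa/2}=C\tau^{e/e_0}\le C\tau$.

All derivatives of $Aw-v_0$ of order less than $\beta$ vanish at $0$. Since $f\ge C_1$ on the support of $\chi$, Lemma~\ref{flat} applies with $\sigma=\chi/f$. Therefore $u=A\chi^2-(Aw-v_0)\chi/f$ satisfies
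\begin{equation}\label{lfu}
\|u\|_{C^\beta}\le C,\qquad u(0)=A,\qquad uf=\chi(v+v_0).
\end{equation}
In particular $\nm{uf}\le C\tau$, and so $\omega_f(\vec\beta,\tau)\ge cA$.\qed

\subsubsection{Proof of Theorem \ref{need}}

We keep the preceding notation, and put $\Pi'(t)=\Pi(t)/\langle t\rangle$. The hypothesis says that $\beta<(d-1)\nu$. Fix $\rho\in(0,1)$ with $\rho(\nu+1)\le(d-1)\nu-\beta$. With $c_0$ from Lemma~\ref{integ} and a sufficiently small fixed $\xi>0$, set
\[
k=n^\xi,\quad y=k^\rho,\quad\tau=n^{-1/2}y^{c_0},\quad h=\tau^{2/(2\beta+\kappa)},\quad h_0=n^{-1/(2\beta+\kappa)} .
\]
Take $u,v,v_0$ from \eqref{lfu} for this $\tau$, so that $A=\tau^{2e_1}=h^{\beta+1-\gamma}$. Split $v=v_1+v_2$, where $\F v_1$ is the restriction of $\F v$ to $\{\Pi'\le y\}$. Lemma~\ref{integ} and $e_1>e_0$ give
\[
\nm{v_2}+\nm{v_0}\le C\tau y^{-c_0}+C\tau^{e_1/e_0}\le Cn^{-1/2}.
\]

We hide $v_1$ in a change of design. Outside $\Lambda$ we have $(h\langle t\rangle)^{\beta+\gamma+2\nu}\Pi'(t)^{2\nu}>1$. On the support of $\F v_1$, therefore, $\langle t\rangle\ge1/(hy)\ge5k$, while all coordinates but the largest have modulus at most $y\le k/2$. Shifting such a $t$ by $\pm p(k,\dots,k)$, with $p=1$ or $2$, multiplies $\Pi(t)$ by at least $ck^{d-1}/y$. Writing $\Sigma=z_1+\dots+z_d$, we obtain
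\[
\nm{v_1\cos(pk\Sigma)}\le C(y/k^{d-1})^\nu\tau\le Ck^{-\beta}n^{-1/2},\qquad p=1,2 .
\]
For a small fixed $a>0$ define
\[
m_0=ak^{-\beta}\cos(k\Sigma),\quad m_1=m_0+au,\quad\varrho=2k^\beta\chi v_1\cos(k\Sigma),\quad f_n=\frac{f+\varrho}{1+\int\varrho}.
\]
Both $m_0$ and $m_1$ lie in $\Hb$ and are bounded by $s/2$. The two functions
\begin{equation}\label{diff}
\varrho\qquad\text{and}\qquad m_1f-m_0(f+\varrho)=a\chi\{v_0+v_2-v_1\cos(2k\Sigma)\}
\end{equation}
are supported in the support of $\chi$ and have $\mathcal H^{-\nu}$ norm $O(n^{-1/2})$. In particular $\int\varrho=O(n^{-1/2})$. By \eqref{decay}, $\|\varrho\|_\infty\le Ck^\beta A\to0$, so $f_n$ is a density satisfying (A1) as stated.

Under $(f',m')$, the density of $(W_1,Y_1)$ at $Y_1=\pm s$ is $\frac12g*\{f'(1\pm m'/s)\}$. Under $(f,m_1)$ it is at least $(g*f)/4$. By (A4) and \eqref{diff}, the likelihood ratio of $(f_n,m_0)$ with respect to $(f,m_1)$ has second moment at most $1+C/n$. Then \eqref{two} gives the risk bound $cA=cn^{-e_1+\eta}$, with $\eta=2e_1c_0\rho\xi$.

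It remains to bound $\omega_{f_n}$. By \eqref{decay}, $\|v_1\|_2^2\le CA^2y^{d-1}(hy)^{2\gamma-1}$. Hence $\|\varrho\|_2\le Ck^{C'}h_0^{\beta+1/2}$, with $C'$ independent of $\xi$. Let $u'\in\Hb$ satisfy $\nm{u'f_n}\le n^{-1/2}$. Proposition~\ref{univ} bounds $u'$ on the cube by $Cn^{-e_0}$. Writing $f=(f+\varrho)-\varrho$, we get
\[
\Big|\int\Psi_{h_0}\chi u'f\Big|\le Ch_0^{1/2-\nu}n^{-1/2}+Ch_0^{1/2}n^{-e_0}\|\varrho\|_2\le Ch_0^{\beta+1}
\]
if $C'\xi\le e_0$. Now \eqref{trace} gives $|u'(0)|\le Cn^{-e_1}$.\qed

\subsection{Statements and proofs of auxiliary results}

\subsubsection{Statements and proofs of propositions}

\begin{Prop}\label{conc}
With probability at least $1-Cn^{-q}$, we have $\hat\sigma\le C$ and, for all $j\in J$ and all $k$,
\[
\Big|\hat f_{jk}-\int\varphi_{jk}f\Big|\vee\Big|\hat p_{jk}-\int\varphi_{jk}mf\Big|\le\Gamma(j).
\]
\end{Prop}

\begin{proof}
By Chebyshev's inequality, a block average of $F$ deviates from $\E F$ by more than $\tau_n(\E F^2)^{1/2}$ with probability at most $1/4$. Hoeffding's inequality for the number of such blocks gives
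\begin{equation}\label{mom}
\Pb\big(|\med[F]-\E F|>\tau_n(\E F^2)^{1/2}\big)\le e^{-b_n/8}\le n^{-q-2}.
\end{equation}
Let $Z=2^{-\kappa S_j}\D\varphi_{jk}(W_1)^2$. Lemma~\ref{spl}(i), (A3) and $\|g*f\|_\infty\le D$ give $\E Z\le C$ and $0\le Z\le C2^{S_j}\le Cn/\log^2n$. By Bernstein's inequality, the sample mean of $Z$ is within $1$ of $\E Z$, except with probability $2e^{-c\log^2n}$.

There are at most $Cn^2$ pairs $(j,k)$. So, outside probability $Cn^{-q}$, we have $\hat\sigma\le C$, and the second moments of all $\D\varphi_{jk}(W_1)$ and $Y_1\D\varphi_{jk}(W_1)$ are at most $\hat\sigma^22^{\kappa S_j}$. Conclude by \eqref{unb}, \eqref{mom} and a union bound.
\end{proof}

The next proposition compares two levels that need not be ordered. It uses no moment at the finer level $j\vee j'$, where estimation would be too noisy.

\begin{Prop}\label{stab}
Let $a\in V_j$ and $b\in V_{j'}$ be bounded by $2M$, and let $\Phi$ be a finite nonnegative measure on $[0,1]^d$. Suppose that for all $\psi\in U_j\cup U_{j'}$,
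\[
\Big|\int\psi(f\,dz-d\Phi)\Big|\vee\Big|\int\psi(af\,dz-b\,d\Phi)\Big|\le\rho\|\psi\|_1 .
\]
Then $\nc{a-b}\le C\rho$, where $C$ depends only on $d,r,C_1,D,M$.
\end{Prop}

\begin{proof}
We may assume $\rho\le1$. Polynomials here have degree at most $r$ in each variable. For a box $E=\prod_l[c_l,c_l']$, let $w_E$ be the probability density on $E$ proportional to $\prod_l\{(z_l-c_l)(c_l'-z_l)\}^r$, and let $|v|_E^2=\int v^2w_E$. By scaling and equivalence of norms,
\begin{equation}\label{pol}
\sup_E|P|\le C|P|_E\quad\text{for every polynomial }P .
\end{equation}

Let $Q$ be a dyadic cell of level $j\wedge j'$. Write $z=(z',z'')$ and $Q=Q'\times Q''$, where $z'$ collects the coordinates with $j_l\le j_l'$. On $Q$, $a$ is polynomial in $z'$ and $b$ is polynomial in $z''$. For each $z''$, let $P(\cdot,z'')$ be the projection of $b(\cdot,z'')$ on polynomials in $L^2(w_{Q'})$. Then $P$ is a polynomial in $z$, bounded by $C$ on $Q$. Put $a_0=a-P$ and $b_0=b-P$. Since $a_0$ is polynomial in $z'$, they are orthogonal in $L^2(w_Q)$. Define
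\[
\Delta_0(\psi)=\int\psi(f\,dz-d\Phi),\qquad\Delta_1(\psi)=\int\psi(a_0f\,dz-b_0\,d\Phi).
\]
Let $v=a_0$, and let $E$ be $Q$ or a cell of level $j$ in $Q$. Then $w_Ev$, $w_EvP$ and $w_Ev^2$ belong to $U_j$ and have $L^1$ norm at most $C|v|_E$. Hence
\begin{equation}\label{tests}
|\Delta_1(w_Ev)|+|\Delta_0(w_Ev^2)|\le C\rho|v|_E .
\end{equation}
The same holds for $v=b_0$, with $j'$ in place of $j$.

\emph{Step 1: bound on $Q$.} Expanding both sides verifies the identity
\[
\int w_Q(a_0-b_0)^2(f\,dz+d\Phi)=2\Delta_1(w_Qa_0)-2\Delta_1(w_Qb_0)-\Delta_0(w_Qa_0^2)+\Delta_0(w_Qb_0^2).
\]
The product $a_0b_0$ does not appear as a test function. By orthogonality, the left side is at least $C_1(|a_0|_Q^2+|b_0|_Q^2)$. So \eqref{tests} gives $|a_0|_Q+|b_0|_Q\le C\rho$.

\emph{Step 2: uniform bound on $b_0$.} A cell of level $j'$ in $Q$ has the form $E=E'\times Q''$. Applying \eqref{pol} in the variable $z'$ gives $|a_0|_E\le C|a_0|_Q\le C\rho$. Therefore
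\[
C_1|b_0|_E^2\le\int w_Eb_0^2f=\int w_Ea_0b_0f-\Delta_1(w_Eb_0)+\Delta_0(w_Eb_0^2)\le C\rho|b_0|_E .
\]
Since $b_0$ is a polynomial on each such cell, \eqref{pol} gives $\sup_Q|b_0|\le C\rho$.

\emph{Step 3: uniform bound on $a_0$.} Let $E$ be a cell of level $j$ in $Q$. As $w_E\in U_j$, we have $\int w_E\,d\Phi\le D+1$. By \eqref{pol}, \eqref{tests} and Step 2,
\[
C_1|a_0|_E^2\le\int w_Ea_0^2f=\Delta_1(w_Ea_0)+\int w_Ea_0b_0\,d\Phi\le C\rho|a_0|_E .
\]
So $\sup_Q|a_0|\le C\rho$. Since $a-b=a_0-b_0$ and $Q$ is arbitrary, the proof is complete.
\end{proof}

\begin{Prop}\label{univ}
For $u\in\Hb$, we have $\nc{u}\le C\nm{uf}^{2e(\vec\beta)}$, uniformly over the designs satisfying (A1).
\end{Prop}

\begin{proof}
The statement does not involve $r$, so we may assume $\max_l\beta_l\le r+1$. Let $\nm{uf}\le t\le1$, with $t>0$; the case of a norm larger than $1$ is trivial. Let $a\in V_j$ be a best approximation of $u$. By Lemma~\ref{spl},
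\[
\Big|\int\psi af\Big|\le C\Big(\sum_l2^{-j_l\beta_l}+2^{\kappa S_j/2}t\Big)\|\psi\|_1,\qquad\psi\in U_j .
\]
Apply Proposition~\ref{stab} with $j'=j$, $b=0$ and $d\Phi=f\,dz$ on the cube. Then choose $2^{-j_l\beta_l}\asymp t^{2e(\vec\beta)}$.
\end{proof}

\begin{Prop}\label{pilot}
Let $\vec\beta\in\mathcal B$ and $m\in\Hb$. With probability at least $1-Cn^{-q}$,
\begin{gather*}
\nc{\tilde m-m}\le C\phi_n(\vec\beta^0),\qquad\nM{m^\circ}\le C,\\
\nm{(\chi m-m^\circ)(f-\check f)}\le\tau_n,\qquad\hat\omega(\vec\beta)\le C\omega_f(\vec\beta,\tau_n).
\end{gather*}
\end{Prop}

\begin{proof}
The first bound follows from \eqref{hp} as in the proof of Theorem~\ref{rate}. Put
\[
\theta=\frac{2(\bar\beta^0-\nu)}{2\bar\beta^0+\kappa}\in(0,1).
\]
Condition \eqref{thr} is equivalent to $\theta>1/\kappa$. Since $N^{-\bar\beta^0}\asymp\phi_n(\vec\beta^0)$, Lemma~\ref{mult} gives
\begin{equation}\label{mm}
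\nM{\chi m-m^\circ}\le CN^{\nu-\bar\beta^0}+CN^\nu\nc{\tilde m-m}\le C\tau_n^\theta .
\end{equation}
The same lemma with $N=1$ gives $\nM{\chi m}\le C$, which proves the second bound.

Let $Z_n(t)=n^{-1}\sum_pe^{-it\cdot W_p}-\E e^{-it\cdot W_1}$. By (A3) and $\|f\|_2^2\le D$,
\[
\nm{\check f-f}^2\le C\int_{\Pi\le n^{1/\kappa}}|Z_n|^2+Dn^{-2\nu/\kappa}.
\]
The domain has volume at most $Cn^{1/\kappa}\log^{d-1}n$, and $\E|Z_n(t)|^{2p}\le C_pn^{-p}$ for every $p\ge1$. By Minkowski's inequality, the right side has $L^p(\Pb)$ norm at most $C_pn^{-2\nu/\kappa}\log^{d-1}n$. As $1-\theta<2\nu/\kappa$, Markov's inequality with large $p$ shows that, outside probability $n^{-q}$,
\begin{equation}\label{ff}
\nm{\check f-f}\le\tau_n^{1-\theta}/\log n .
\end{equation}
Multiplying \eqref{mm} and \eqref{ff} gives the third bound.

Finally, let $u\in\Hb$ satisfy $\nm{\chi u\check f}\le\tau_n$. Put $v=\chi u$, which lies in a fixed multiple of $\Hb$, and $t=\nm{vf}$. Suppose $t\ge\tau_n$. Since $v$ is supported in the cube, Proposition~\ref{univ} gives $\|v\|_\infty\le C(t\wedge1)^{2e(\vec\beta^0)}$. Lemma~\ref{mult}, with parameter $(t\wedge1)^{-2/(2\bar\beta^0+\kappa)}$, then gives $\nM{v}\le Ct^\theta$. By \eqref{ff},
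\[
t\le\tau_n+Ct^\theta\tau_n^{1-\theta}/\log n\le\tau_n+Ct/\log n .
\]
So $t\le2\tau_n$ in every case, and $u(x)=v(x)\le C\omega_f(\vec\beta,\tau_n)$.
\end{proof}

\subsubsection{Appendix}

\begin{lemma}\label{spl}
The dimension of $U_j$ is at most $C2^{S_j}$, and the following hold.
\begin{enumerate}
\item[(i)] $\np{\varphi_{jk}}\le C2^{\kappa S_j/2}$ and $\int|\F\varphi_{jk}|\,\Pi^\nu\le C2^{(\nu+1)S_j}$.
\item[(ii)] $\sum_k|c_k|\le C\|\sum_kc_k\varphi_{jk}\|_1$ for all coefficients $c_k$.
\item[(iii)] If $u\in\Hb$ and $\vec\beta\in(0,r+1]^d$, then $\min_{a\in V_j}\nc{u-a}\le CL\sum_l2^{-j_l\beta_l}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The factors of $U_j$ are spanned by the B-splines of degree $4r$, with knots of multiplicity $3r+1$, that are supported in $[0,1]$. These are rescaled translates of finitely many compactly supported functions, whose $r$-th derivatives have bounded variation. Hence $|\F\varphi_{jk}(t)|\le C\prod_l(1+2^{-j_l}|t_l|)^{-r-1}$, and (i) follows from $r>\nu$.

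In one dimension, (ii) is the $L^1$ stability of B-splines, whose constant depends only on the degree \citep[Chapter 5]{DVL}. It extends to tensor products by Fubini's theorem.

The same chapter provides a linear quasi-interpolant into the splines of degree $r$. It reproduces polynomials of degree $r$, and its supremum on a cell is at most $C$ times that of the function on the neighbouring $2r+1$ cells. Applied in direction $l$, it has error at most $CL2^{-j_l\beta_l}$ by Taylor's formula. Applying it in each direction in turn proves (iii).
\end{proof}

\begin{lemma}\label{mult}
For bounded $v$ and $N\ge1$, we have $\nM{K_Nv}\le CN^\nu\|v\|_\infty$. If $v\in\mathbb H_d(\vec\beta^0,L)$, then $\nM{v-K_Nv}\le CN^{\nu-\bar\beta^0}$.
\end{lemma}

\begin{proof}
Let $u$ be bounded with spectrum in $\prod_l[-N_l,N_l]$, and note that $\prod_lN_l=N$. Tile the frequency space by translates of this box, and split $\psi=\sum_i\psi^{(i)}$ accordingly. The spectrum of $u\psi^{(i)}$ lies in the doubled tile. Doubled tiles have bounded overlap, and on each of them $\Pi$ is at most $4^dN$ times its minimum over the original tile. Since $\|u\psi^{(i)}\|_2\le\|u\|_\infty\|\psi^{(i)}\|_2$, Plancherel's identity gives $\nM{u}\le CN^\nu\|u\|_\infty$. This proves the first claim.

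The kernel $\mathcal K$ has integral one and all its other moments vanish. Taylor's formula, one coordinate at a time, gives $\|v-K_Nv\|_\infty\le CN^{-\bar\beta^0}$. Hence $\nM{K_{2N}v-K_Nv}\le CN^{\nu-\bar\beta^0}$. Sum this over $N,2N,4N,\dots$, using $\bar\beta^0>\nu$.
\end{proof}

The following is a form of the duality in \cite{Donoho}.

\begin{lemma}\label{dual}
Let $\mathcal C$ be a nonempty convex symmetric set of functions, and let $\mathcal A$ be a linear map from its span to $\mathcal H^{-\nu}$. Suppose $u(x)\le\rho$ whenever $u\in\mathcal C$ and $\nm{\mathcal Au}\le\tau$. Then some $\psi\in\mathcal H^\nu$ satisfies
\[
\sup_{u\in\mathcal C}\Big|u(x)-\int\psi\,\mathcal Au\Big|+\tau\np{\psi}\le\rho .
\]
\end{lemma}

\begin{proof}
Let $p$ be the gauge of $\mathcal C$. On the graph of $\mathcal A$, the linear form $(u,\mathcal Au)\mapsto u(x)$ is dominated by the seminorm $(u,v)\mapsto\rho\max\{p(u),\nm{v}/\tau\}$. By the Hahn--Banach theorem it has a dominated extension $\mathcal L$ to $\operatorname{span}(\mathcal C)\times\mathcal H^{-\nu}$. Write $\mathcal L(0,v)=\int\psi v$, so that $\mathcal L(u,0)=u(x)-\int\psi\,\mathcal Au$. Taking the supremum of $\mathcal L(u,v)$ over $u\in\mathcal C$ and $\nm{v}\le\tau$ gives the claim.
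\end{proof}

\begin{lemma}\label{flat}
Let $\beta\notin\mathbb N$. Let $\sigma$ be compactly supported in an open ball centred at $0$ and smooth off $0$, with $|\partial^k\sigma(z)|\le C_k|z|^{-|k|}$ for all $k$. Let $R$ have $C^\beta$ norm at most $1$ on that ball, with $\partial^kR(0)=0$ for $|k|<\beta$. Then $\|R\sigma\|_{C^\beta}\le C$.
\end{lemma}

\begin{proof}
Put $\ell=\lfloor\beta\rfloor$. For $|k|\le\ell$, Taylor's formula and the Leibniz rule bound $\partial^kR$ and $\partial^k(R\sigma)$ by $C|z|^{\beta-|k|}$. For $|k|=\ell$, this gives the H\"older condition between $z$ and $z'$ when $|z-z'|\ge|z|/2$. Otherwise, apply the mean value theorem to each factor in the Leibniz expansion, except to $\partial^kR$, for which we use its H\"older bound. The increment is at most $C|z|^{\beta-\ell-1}|z-z'|+C|z-z'|^{\beta-\ell}\le C|z-z'|^{\beta-\ell}$.
\end{proof}

\begin{lemma}\label{integ}
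Let $\tau\le1$, $\gamma=\alpha+d$, $e=e_0\vee e_1$, $A=\tau^{2e}$, $\Pi'(t)=\Pi(t)/\langle t\rangle$ and
\[
H(t)=\min\{A\langle t\rangle^{\beta-\gamma},\ A^2\tau^{-2}\langle t\rangle^{-2\gamma}\Pi(t)^{-2\nu}\}.
\]
Then $\int H\le C$. If $e_1\ge e_0$, there is $c_0\in(0,1]$ such that $\int_{\Pi'\ge y}H\le Cy^{-2c_0}$ for all $y\ge1$.
\end{lemma}

\begin{proof}
By symmetry, restrict to the region where $|t_1|$ is largest. Put $T=1+|t_1|$, so that $\Pi'=\prod_{l\ge2}(1+|t_l|)$. Bounding the minimum by a geometric mean gives, for $\lambda\in[0,1]$,
\[
H\le\tau^{2\{(1+\lambda)e-\lambda\}}\,T^{p(\lambda)-1}\,(\Pi')^{-2\nu\lambda},\qquad p(\lambda)=(2\beta+\kappa)\{(1+\lambda)e_1-\lambda\}.
\]
The function $p$ is strictly decreasing and $p(1)<0$. Let $\lambda_0=e_0/(1-e_0)=\beta/(\beta+d\kappa)$. Then $p(\lambda_0)$ has the sign of $e_1-e_0$. From $(1-\lambda_0)\beta=\lambda_0d\kappa$ we get
\begin{equation}\label{idl}
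p(\lambda_0)+(d-1)(1-2\nu\lambda_0)=-(1+\lambda_0)\alpha<0 .
\end{equation}

Suppose $e_1<e_0$, and take $\lambda=\lambda_0$. The power of $\tau$ disappears. Integrating over $|t_l|\le T$ for $l\ge2$ leaves at most
\[
CT^{p(\lambda_0)-1+(d-1)(1-2\nu\lambda_0)_+}(1+\log T)^{d-1}.
\]
This is integrable on $[1,\infty)$, by $p(\lambda_0)<0$ and \eqref{idl}.

Suppose $e_1\ge e_0$. Then \eqref{idl} forces $2\nu\lambda_0>1$. Pick $\lambda_1\in(1/(2\nu),\lambda_0)$, so that $p(\lambda_1)>0$. With $h=\tau^{2/(2\beta+\kappa)}$, the choices $\lambda=\lambda_1$ and $\lambda=1$ give
\[
H\le T^{-1}\min\{(hT)^{p(\lambda_1)},(hT)^{p(1)}\}\,(\Pi')^{-2\nu\lambda_1}.
\]
The integral in $T$ is bounded uniformly in $h$. Since $2\nu\lambda_1>1$, we obtain $\int H\,(\Pi')^{2c_0}\le C$ for small $c_0$, which proves both claims.
\end{proof}

\begin{lemma}\label{noise}
Products of centred Laplace densities ($\nu=2$) and products of Gamma densities of shape $\nu$ satisfy (A3) and (A4).
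\end{lemma}

\begin{proof}
Each factor satisfies $|\F g_l(t)|\asymp(1+|t|)^{-\nu}$, which gives (A3). Let $\chi_l\in C_c^\infty((0,1))$ equal $1$ on the $l$-th projection of $E$, and let $G_l=g_l*\mathbf 1_{[0,1]}$. Tensor products of bounded Hilbert space operators are bounded. So it suffices to show that $v\mapsto g_l*(\chi_lv)$ is bounded from $\mathcal H^{-\nu}(\R)$ to $L^2(dw/G_l(w))$.

On $[-3,3]$, $G_l$ is bounded below wherever $g_l*(\chi_lv)$ can be nonzero, and $\|g_l*(\chi_lv)\|_2\le C\nm{v}$. For $|w|>3$ we have $G_l(w)\ge cg_l(w)$, and the derivatives of $g_l$ of order at most $r$ are bounded by $Cg_l(w)$ on $[w-1,w]$. Hence
\[
|g_l*(\chi_lv)(w)|\le\np{\chi_lg_l(w-\cdot)}\,\nm{v}\le Cg_l(w)\nm{v}.
\]
This region therefore contributes at most $C\nm{v}^2\int g_l$ to the integral.
\end{proof}

\end{document}
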